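# When Fictitious Play Computes Pure Bayesian-Nash Equilibria in Simultaneous Vickrey Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rabinovich, Naroditskiy, Gerding and Jennings showed that fictitious play (FP) yields a pure Bayesian-Nash equilibrium in games with finite actions and continuous types, provided that its beliefs converge. We remove this proviso for three families of simultaneous Vickrey auctions:

- additive values, with any number of bidders and any initial beliefs;
- two bidders and identical complementary items, from beliefs that treat the auctions symmetrically;
- two bidders and two strongly complementary heterogeneous items, from beliefs supported on equal bids.

In the last two families, ties between best responses are resolved in favour of low bids. With $n$ bidders, $m$ bid levels and a type density bounded by $L$, the cumulative bid distribution in each auction is within $m(1+2(n-1)L)/t$ of equilibrium after $t$ iterations. The exponent of $t$ is optimal. We also prove that the proviso cannot be dropped in general. For two identical items of positive marginal value, FP with symmetric beliefs and symmetric tie-breaking converges for all bid levels and bounded densities exactly when values are additive, or the items are complements and there are two bidders.

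*Keywords:* Algorithmic Game Theory, Bayes-Nash Equilibrium, Fictitious Play, Convergence Rate, Simultaneous Auctions

## 1. Introduction

We study whether fictitious play finds a symmetric pure Bayesian-Nash equilibrium when bidders with continuous private types place discrete bids in several second-price auctions at once. Rabinovich et al. [1] extended FP to games with finite actions and continuous types (G-FACTs), with these auctions as the principal application. Their main theorem says that if the FP beliefs converge, then the limit is the action distribution of a pure equilibrium. Under the same hypothesis, and for utilities linear in type, they obtain an $\epsilon$-equilibrium after a finite but unspecified number of iterations. They observed convergence numerically, and left open the problem of finding settings in which it can be proved.

The difficulty is that the best response is not a contraction. With complementary items it can also skip bid levels, since bidders avoid levels at which a tie is likely. We therefore do not track the distance to equilibrium directly. Instead, we build one reference sequence that never skips a level, and show that the cumulative counts of *every* run of FP stay within a fixed distance of it. An equilibrium is itself a run, so convergence, a rate and uniqueness follow together.

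Our results are the following.

- We prove the conclusion of the main theorem of [1] without assuming convergence, for additive values and for two families of two-bidder auctions with complements (Theorem 1, which gives the conditions on initial beliefs and ties). The error is $O(1/t)$, with an explicit constant that does not depend on the values or on the spacing of the bids.
- In the same settings, a pure $\epsilon$-equilibrium is obtained after $O(1/\epsilon)$ iterations, with a constant polynomial in the parameters of the game (Theorem 2).
- We show that FP can fail to converge, for suitable type distributions, with identical complements and any $n\ge3$ bidders (Theorem 3). It can also fail with two identical substitutes of positive marginal value and any $n\ge2$ (Theorem 4). This settles the case of two identical items of positive marginal value (Corollary 2).

Section 2 discusses earlier work and Section 3 gives the model. Section 4 describes best responses. Convergence is proved in Section 5 and non-convergence in Section 6, with the longer arguments in the appendices. Section 7 lists what remains open.

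## 2. Related Work

FP is due to Brown [2]. It approaches equilibrium in zero-sum games [3], games with identical interests [4] and non-degenerate $2\times N$ games [5], but not in all games [6]. Convergence results also exist for randomly perturbed payoffs in zero-sum, potential and supermodular games [7], and for nonatomic potential and monotone games [8]. Our proof uses neither a potential nor monotonicity of the payoff operator.

Recent work on learning in Bayesian auctions concentrates on first-price rules. Heymann and Mertikopoulos [9] study FP empirically. Heymann [10] treats continuous-time FP with two bidders, one item and discrete values. He exhibits a limit cycle, and proves convergence when ties pay zero and bids lie below values. Closest to us in method are Bichler, Hierhager and Höhener [11], who use comparison and barrier arguments for gradient play in first-price auctions and related games. For simultaneous second-price auctions, Dütting and Kesselheim [12] bound the welfare of best-response dynamics under complete information. We know of no earlier proof of convergence or non-convergence for the algorithm of [1] in simultaneous Vickrey auctions.

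Equal bids on identical complements appear in Krishna and Rosenthal [13] for continuous bids. Mathews and Sengupta [14] prove that the symmetric pure equilibrium of a single Vickrey auction with discrete bids and two bidders is unique. That case of our uniqueness statement is theirs.

Finally, we borrow three general ideas. Lemma 1(i) is the lattice argument of Topkis [15]. Lemma 3 rests on the principle of Crandall and Tartar [16] that an order-preserving map which conserves mass, or commutes with translations, is non-expansive. The last step of Appendix A follows the proofs that first-order methods avoid saddle points [17, 18].

## 3. Simultaneous Auctions with Finite Bids and Continuous Types

We use the auction model of [1]. There are $n\ge2$ bidders, and we write $N=n-1$. Each item in $K=\{1,\dots,k\}$ is sold in its own sealed-bid auction, with bid levels $0\le b_1<\dots<b_m$. An action specifies one bid per auction. The highest bid wins, and the winner pays the highest opposing bid. Ties are broken uniformly at random, independently across auctions.

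Types are drawn independently from a distribution $F$ on $[0,1]$ with a bounded density $f$. We put $F(\theta)=1$ for $\theta>1$, and define

$$L=\sup_{\theta}\,\theta f(\theta)\le\sup_\theta f(\theta),\qquad C=1+2NL .$$

A bidder of type $\theta$ who wins the set $S$ receives $\theta\phi(S)$ minus her payments. Here $\phi\ge0$, $\phi(\emptyset)=0$ and $\phi(K)>0$. The items are *identical* if $\phi(S)$ depends only on $|S|$, and *complements* if $\phi$ is supermodular. For two items we write $\alpha=\phi(\{1\})$, $\beta=\phi(\{2\})$ and $\gamma=\phi(\{1,2\})$.

A pure strategy $s$ maps types to actions and induces an action distribution $h_s$. Let $\widehat u(\theta,a,h)$ be the expected utility of action $a$ when the opponents draw their actions independently from $h$. Let $\widetilde u(s,h)=\mathbb E_\theta\,\widehat u(\theta,s(\theta),h)$.

**Definition 1.** A strategy $s$ is a *symmetric pure $\epsilon$-equilibrium* if $\widetilde u(s,h_s)+\epsilon\ge\widetilde u(s',h_s)$ for every strategy $s'$. When $\epsilon=0$ we call it an *equilibrium*. Strategies that agree almost everywhere are identified.

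**Proposition 1** ([1, Proposition 1], from [19, 20]). *A symmetric game with finitely many actions, independent private types with a common density on $[0,1]$, and utility continuous in the type has a symmetric pure equilibrium.*

FP starts from beliefs $h^0$. At iteration $t=0,1,\dots$ it computes a best-response strategy to $h^t$, with action distribution $x^t$, and sets

$$h^{t+1}=\frac{t\,h^t+x^t}{t+1}.$$

This is the algorithm of [1] with its standard update rule. Unless stated otherwise, we resolve ties between best responses by the following *tie rule*. A type takes a best response with the smallest total bid. If several remain, the types concerned are divided evenly among them, which is possible because $F$ has no atoms.

Beliefs are *exchangeable* if they are invariant under permutations of the auctions. An *equal bid* is an action $(b_j,\dots,b_j)$, which we also call *level $j$*. Beliefs supported on equal bids are exchangeable.

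## 4. Best Responses

We first give conditions under which FP only ever places equal bids.

**Lemma 1.** *Suppose that either*

*(i) the items are identical complements and $h$ is exchangeable, or*

*(ii) $n=k=2$, $\gamma\ge\alpha+\beta+2|\alpha-\beta|$, and $h$ is supported on equal bids.*

*Then every type has a unique best response to $h$ of smallest total bid, and it is an equal bid.*

*Proof.* (i) Fix the opponents' bids and a tie-breaking order in each auction. The set $S(a)$ won by action $a$ satisfies $S(a\vee a')=S(a)\cup S(a')$ and $S(a\wedge a')=S(a)\cap S(a')$, and the price of an item does not depend on $a$. Utility is therefore supermodular in $a$, and so is its expectation. The best responses thus form a sublattice. This sublattice is invariant under permutations of the auctions, so its least element is an equal bid.

(ii) Fix an opposing equal bid. Let $p,q\in\{0,\frac12,1\}$ be the probabilities of winning an auction with bids $b_i$ and $b_l$. The average payment of levels $i$ and $l$ equals the payment of $(b_i,b_l)$. Their average value exceeds the value of $(b_i,b_l)$ by

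$$\tfrac{\theta}{2}\left[(\gamma-\alpha-\beta)(p-q)^2-(\alpha-\beta)(p-q)\right].$$

This is non-negative, since $|p-q|\in\{0,\frac12,1\}$. Hence, if $(b_i,b_l)$ is a best response to $h$, so are levels $i$ and $l$. When $i\ne l$, one of them has a smaller total bid. □

We next compare adjacent levels when the items are complements. This includes a single auction, $k=1$. Let $K_p$ contain each item independently with probability $p$, and let $\psi(p)=\mathbb E\,\phi(K_p)/k$. The second derivative of $\psi$ is a sum of expected second differences of $\phi$. So $\psi$ is convex, and strictly convex unless $\phi$ is additive. For $c=1,\dots,N$, put

$$\pi_c=\frac1{c+1},\qquad A_c=\frac{\psi(1)-\psi(\pi_c)}{1-\pi_c},\qquad B_c=\frac{\psi(\pi_c)}{\pi_c}.$$

Convexity gives

$$A_1\ge\dots\ge A_N\ge B_1\ge\dots\ge B_N>0, \tag{1}$$

and all these inequalities are strict unless $\phi$ is additive.

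Throughout, a capital letter denotes the cumulative sums of a vector indexed by levels. Thus $H_j=h_1+\dots+h_j$ and $H_0=0$.

**Lemma 2.** *Let the items be complements and let $h$ be supported on equal bids. Type $\theta$ gains*

$$k\sum_{c=1}^N\left[\ell_{j,c}\,(\theta A_c-b_j)+r_{j,c}\,(\theta B_c-b_{j+1})\right] \tag{2}$$

*by moving from level $j$ to level $j+1$, where*

$$\ell_{j,c}=\tbinom Nc(1-\pi_c)H_{j-1}^{N-c}h_j^c,\qquad r_{j,c}=\tbinom Nc\pi_cH_j^{N-c}h_{j+1}^c .$$

*Proof.* The outcome changes only if the highest opposing level is $j$ or $j+1$. Suppose that exactly $c$ opponents are at that highest level. In the first case, the probability of winning each item rises from $\pi_c$ to $1$, at price $b_j$. In the second case it rises from $0$ to $\pi_c$, at price $b_{j+1}$. Summing over $c$ gives (2). □

If $h_j+h_{j+1}=0$, then (2) vanishes. Otherwise it is strictly increasing in $\theta$, and we call its root the *threshold* $\tau_j$. The threshold does not change when $h$ is multiplied by a positive constant, so it can be evaluated on unnormalised counts.

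In two cases the numbers $A_c=A$ and $B_c=B$ do not depend on $c$. One is a single auction, where $A=B$. The other is two bidders restricted to equal bids, where $N=1$. We call these the *reduced games*. In a reduced game,

$$\tau_j=\frac{b_j+\rho_jb_{j+1}}{A+\rho_jB},\qquad \rho_j=\frac{\sum_cr_{j,c}}{\sum_c\ell_{j,c}}\in[0,\infty]. \tag{3}$$

Let $G_j(\rho)$ be the value of $F(\tau_j)$ when $\rho_j=\rho$, and put $G_0\equiv0$ and $G_m\equiv1$. Since $b_j/A<b_{j+1}/B$, the threshold increases with $\rho$. Multiplying $\rho$ by a factor greater than one multiplies the threshold by at most that factor. Moreover, $F(\theta')-F(\theta)\le L\log(\theta'/\theta)$ for $0<\theta\le\theta'$. Hence

$$0\le G_j(\rho')-G_j(\rho)\le L\log(\rho'/\rho)\qquad(0<\rho\le\rho'). \tag{4}$$

## 5. Convergence of Fictitious Play

Let $H^t_{i,j}$ be the probability under $h^t$ of bidding at most $b_j$ in auction $i$.

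**Theorem 1.** *Consider any bid levels, any $F$ with a bounded density, and one of the following settings.*

*(a) Values are additive: $\phi(S)=\sum_{i\in S}\alpha_i$ with all $\alpha_i>0$. The numbers $n$ and $k$, the initial beliefs and the choice among best responses are arbitrary.*

*(b) There are two bidders and any number of identical complements, $h^0$ is exchangeable, and FP uses the tie rule.*

*(c) There are two bidders and two items with $\gamma\ge\alpha+\beta+2|\alpha-\beta|$, $h^0$ is supported on equal bids, and FP uses the tie rule.*

*Then $h^t$ converges to the action distribution of a pure equilibrium $s^*$. If $H^*_{i,j}$ denotes the corresponding cumulative probability under $s^*$, then*

$$\max_{i,j}\,|H^t_{i,j}-H^*_{i,j}|\le\frac{m\,(1+2(n-1)L)}{t}\qquad\text{for all }t\ge1. \tag{5}$$

*In (a), $s^*$ is the only symmetric pure equilibrium. In (b) and (c), it is the only one in equal bids.*

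For two bidders with uniform types, the bound is $3m/t$.

The proof works with the counts $w^t=t\,h^t$. A *run* of a reduced game is a sequence with $w^0=0$ and $w^{t+1}=w^t+x^t$. Here $x^0$ is any distribution over levels, and for $t\ge1$, $x^t$ is the distribution of any best response to $w^t/t$ in that game.

The *reference sequence* is defined by $v^0=(C,\dots,C)$ and $v^{t+1}=\Phi(v^t)$, where

$$\Phi_j(v)=v_j+G_j(\rho_j(v))-G_{j-1}(\rho_{j-1}(v)).$$

The sum telescopes, so $V^t_m=t+mC$, whereas $W^t_m=t$.

**Lemma 3.** *In a reduced game, $v^t$ is non-decreasing in every coordinate, and every run satisfies*

$$V^t_j-mC\le W^t_j\le V^t_j\qquad\text{for all }j\text{ and }t. \tag{6}$$

*Proof.* We treat the two reduced games separately. In the induction steps we omit the superscript $t$.

*Two bidders.* Here $\rho_j(v)=v_{j+1}/v_j$, so $\Phi_j$ is non-decreasing in $v_{j-1}$ and $v_{j+1}$. It is also non-decreasing in $v_j$ as long as $v_j\ge2L$. Indeed, if $v_j$ rises from $y\ge2L$ to $y'$, then by (4) each of the two $G$-terms lowers $\Phi_j$ by at most $L\log(y'/y)\le(y'-y)/2$. Thus $\Phi$ preserves the coordinatewise order on $\{v\ge v^0\}$.

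At $v^0$ the thresholds are $(b_j+b_{j+1})/(A+B)$, which increase with $j$. Hence $v^1\ge v^0$. Applying $\Phi$ repeatedly gives $v^{t+1}\ge v^t$ for all $t$.

We now show by induction that $w^t\le v^t$. Assume $w\le v$ and fix $j$.

If $w_j\le v_j-1$, then $w_j+x_j\le v_j\le\Phi_j(v)$.

Otherwise $w_j>C-1=2L$, and in particular $t\ge1$. A type that chooses level $j$ weakly prefers it to the adjacent levels. It therefore lies above the threshold $\tau_{j-1}$ of $w$ and below the threshold $\tau_j$ of $w$, whenever these are defined. Since $w_{j\pm1}\le v_{j\pm1}$,

$$x_j\le\max\{0,\;G_j(v_{j+1}/w_j)-G_{j-1}(w_j/v_{j-1})\}.$$

Let $\bar v$ be $v$ with its $j$-th entry replaced by $w_j$. Then

$$w_j+x_j\le\max\{w_j,\Phi_j(\bar v)\}\le\Phi_j(v),$$

which completes the induction. The vector $v^t-w^t$ is non-negative and its entries sum to $mC$. This gives (6).

*One auction.* Here $A=B$, so $b_j/A\le\tau_j\le b_{j+1}/A$ for all counts. It follows that $\Phi(v)\ge v$.

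Suppose that $t\ge1$ and $w_j+w_{j+1}>0$. By (2), a type below $\tau_j$ strictly prefers level $j$ to level $j+1$, and gains nothing from any further step up. A type above $\tau_j$ strictly prefers level $j+1$ to level $j$, and gains nothing from any further step down. Therefore

$$X_j=G_j(\rho_j(w)). \tag{7}$$

Write $\rho_j(w)=\rho(W_{j-1},W_j,W_{j+1})$. By the binomial theorem, $\rho(y_-,y,y_+)=r/\ell$, where

$$\ell=\int_0^1\!\big[y^N-(y-\xi(y-y_-))^N\big]d\xi,\qquad r=\int_0^1\!\big[(y+\xi(y_+-y))^N-y^N\big]d\xi .$$

We need three properties of this function.

1. It is non-decreasing in $y_-$ and in $y_+$. This is clear from the integrals.

2. It does not increase when the same positive constant is added to all three arguments. If $y=0$, then $\rho=\infty$ and there is nothing to prove. Otherwise, keep the two gaps fixed and divide $\ell$ and $r$ by $y^{N-1}$. The integrands take the forms $y[1-(1-a/y)^N]$ with $0\le a\le y$, and $y[(1+a/y)^N-1]$ with $a\ge0$. The first is non-decreasing in $y$ by concavity, and the second is non-increasing by convexity.

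3. If both gaps are at least $C$ and $0\le e\le1$, then replacing $y$ by $y\pm e$ changes $G_j(\rho)$ by at most $e$. By Lemma 2, $\ell$ is a form of degree $N$ with non-negative coefficients in $(y_-,\,y-y_-)$, and $r$ is such a form in $(y,\,y_+-y)$. Each of these variables changes by a factor in $[1-e/C,\,1+e/C]$. So $\log\rho$ changes by at most $N\log\frac{C+e}{C-e}\le\frac{2Ne}{C-1}=e/L$, and (4) applies.

Now (6) holds at $t=0$, and it always holds for $j=0$ and $j=m$. Assume it at time $t$, and fix $0<j<m$. Note that $V_j^{t+1}=V_j+G_j(\rho_j(v))$.

For the upper bound, let $e=V_j-W_j\ge0$. If $e\ge1$, then $W_j+X_j\le V_j\le V_j^{t+1}$. Otherwise $w_j\ge v_j-e>0$. Equation (7) and properties 1 and 3 then give

$$X_j\le G_j(\rho(V_{j-1},V_j-e,V_{j+1}))\le G_j(\rho_j(v))+e,$$

so $W^{t+1}_j\le V^{t+1}_j$.

For the lower bound, let $e=W_j+mC-V_j\ge0$. If $e\ge1$, then $W_j+mC\ge V_j+1\ge V_j^{t+1}$. Otherwise $w_{j+1}\ge v_{j+1}-e>0$. Equation (7) and properties 2, 1 and 3 then give

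$$X_j\ge G_j(\rho(W_{j-1}+mC,\,W_j+mC,\,W_{j+1}+mC))\ge G_j(\rho(V_{j-1},V_j+e,V_{j+1}))\ge G_j(\rho_j(v))-e,$$

so $W^{t+1}_j+mC\ge V^{t+1}_j$. □

*Proof of Theorem 1.* We first prove the claims for a reduced game, and then transfer them to the three settings.

By Proposition 1, a reduced game has an equilibrium $s^*$, with some distribution $h^*$. The sequence $t\,h^*$ is a run. By Lemma 3, it and any other run satisfy $|W^t_j-tH^*_j|\le mC$, which is (5). Applying this to the run generated by a second equilibrium shows that $h^*$ is unique.

Almost every type plays a level $j$ with $h^*_j>0$. By Lemma 2, the utility line of such a level is strictly steeper than those of all lower levels, and strictly flatter than those of all higher levels. Two distinct lines meet at most once. So for almost every $\theta$, $s^*(\theta)$ is the only best response to $h^*$. It follows that $s^*$ is unique and non-decreasing in $\theta$.

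In (b) and (c), Lemma 1 shows that $x^t$ is supported on equal bids for all $t\ge0$. The counts therefore form a run of the two-bidder reduced game. The same lemma shows that the equilibrium of that game is an equilibrium of the full game.

In (a), expected utility is a sum over the auctions, and each term depends only on the bid and the marginal beliefs in that auction. Hence each marginal of $t\,h^t$ is a run of a single auction. Likewise, a strategy is an equilibrium exactly when each of its coordinates is one. This gives (5) and uniqueness.

It remains to show that the joint beliefs converge in (a). For almost every $\theta$, $s^*(\theta)$ is the only best response to the limiting marginals. By continuity, it is the only best response to $h^t$ for all large $t$. Thus $x^t\to h_{s^*}$, and the averages $h^t$ have the same limit. □

The exponent of $t$ in (5) cannot be increased, even for uniform types.

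**Example 1.** Take one auction with $\phi(K)=1$, two bidders, uniform types, and bid levels $\frac12\pm\delta$ with $0<\delta<\frac12$. By (3), the error $e_t=H^t_1-\frac12$ satisfies $e_{t+1}=\frac{t-2\delta}{t+1}e_t$. If $e_0\neq0$, then $|e_t|$ is of exact order $t^{-1-2\delta}$, and $\delta$ can be arbitrarily small.

We now convert beliefs into a strategy. Let $s^t$ bid $b_j$ in auction $i$ when $H^t_{i,j-1}\le F(\theta)<H^t_{i,j}$, and $b_m$ when $F(\theta)=1$. This is the `BeliefsToStrategy` procedure of [1], written in quantiles and applied to each auction.

**Theorem 2.** *In the settings of Theorem 1, for every $t\ge1$, $s^t$ is a symmetric pure $\epsilon_t$-equilibrium with*

$$\epsilon_t=\frac{(2n-1)\,k\,m^2\,C\,U}{t},\qquad U=\phi(K)+kb_m .$$

*Proof.* Each coordinate of $s^*$ is non-decreasing, so $s^*$ is given by the same rule with $H^*$ in place of $H^t$. Since $F(\theta)$ is uniform, (5) shows that $s^t$ and $s^*$ differ with probability at most $\eta=km^2C/t$. Utilities lie in an interval of length $U$. Switching one player between these two strategies therefore changes any expected utility by at most $U\eta$. For every $s'$,

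$$\widetilde u(s',h_{s^t})\le\widetilde u(s',h_{s^*})+NU\eta\le\widetilde u(s^*,h_{s^*})+NU\eta\le\widetilde u(s^t,h_{s^t})+(2N+1)U\eta .\qquad\square$$

The restriction to two bidders in (b) disappears if the auctions coordinate their lotteries.

**Corollary 1.** *Suppose that all auctions break ties by one common, uniformly random ordering of the bidders. Then Theorems 1(b) and 2 hold for every $n\ge2$.*

*Proof.* The proof of Lemma 1(i) is unchanged. On equal bids all items go to the same bidder. The game is then a single auction with value $\theta\phi(K)/k$, with utilities multiplied by $k$. This is a reduced game, so the proofs above apply. □

## 6. Non-Convergence of Fictitious Play

We return to independent lotteries and show that the convergence hypothesis of [1] can fail. The thresholds of a best response do not depend on $F$. We may therefore choose the beliefs first, and then choose $F$ so as to make them an unstable equilibrium.

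Fix disjoint classes of actions $\mathcal A_1,\dots,\mathcal A_{d+1}$. Let $H\in\mathbb R^d$ stand for the beliefs that spread mass $H_i-H_{i-1}$ evenly over $\mathcal A_i$, where $H_0=0$ and $H_{d+1}=1$. Call a point $H^*$ with $0<H^*_1<\dots<H^*_d<1$ *regular* if, for all $H$ near it, the following holds. There are thresholds $0=\tau_0<\tau_1(H)<\dots<\tau_d(H)<\tau_{d+1}=1$, analytic in $H$, such that the tie rule spreads the types in $(\tau_{i-1},\tau_i)$ evenly over $\mathcal A_i$.

Let $M$ be the Jacobian of $(\tau_1,\dots,\tau_d)$ at $H^*$. Given an index $j$, the set $J$ of the other indices, and a non-negative diagonal matrix $D$ indexed by $J$, define

$$\Gamma(\zeta)=M_{jj}+M_{jJ}\,(\zeta I-DM_{JJ})^{-1}DM_{Jj}.$$

**Lemma 4.** *Let $H^*$ be regular, and suppose that*

*(i) $\det M\ne0$;*

*(ii) $\det(I-D'M_{JJ})\ne0$ for every diagonal $D'$ with $0\le D'\le D$;*

*(iii) $\Gamma(1)<0<\Gamma(\zeta)$ for some $\zeta>1$.*

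*Then there is an $F$ with a continuous positive density on $[0,1]$ such that FP fails to converge from almost every $H^0$ in a neighbourhood of $H^*$.*

*Proof.* See Appendix A. □

Informally, condition (iii) says that threshold $j$ reinforces its own movements in the short run, while the other thresholds reverse them after a delay.

**Theorem 3.** *Let $n\ge3$, and let the items be identical complements that are not additive. Take any $m\ge4$ bid levels with $0=b_1<\dots<b_m<B_1$. Then there is an $F$ with a continuous positive density for which FP with the tie rule fails to converge from almost every point of a non-empty open set of beliefs over equal bids.*

*Proof.* See Appendix B. □

If a single item has value $\phi(\{1\})=1$, then $B_1>1$. Theorem 3 then covers every set of at least four levels that starts at $0$ and ends at $1$, however fine.

**Theorem 4.** *Let $n\ge2$, $k=2$, $\alpha=\beta=1$ and $1<\gamma<2$. There are three bid levels and an $F$ with a continuous positive density for which FP with the tie rule fails to converge from almost every point of a three-dimensional family of exchangeable beliefs.*

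*Proof.* See Appendix C. □

Combining Theorems 1, 3 and 4 gives a classification.

**Corollary 2.** *Let $n\ge2$, $k=2$, $\alpha=\beta=1$ and $\gamma>1$. FP with the tie rule converges for all bid levels, all bounded type densities and all exchangeable initial beliefs if and only if either $\gamma=2$, or $\gamma>2$ and $n=2$.*

## 7. Conclusions

In the three settings of Theorem 1, the convergence assumed in [1] always takes place, at an explicit rate whose exponent is optimal. For two identical items with $\gamma>1$, no further values of $n$ and $\gamma$ admit a guarantee that covers all bid levels and type densities. For identical complements, convergence for every number of bidders is restored by a common tie-breaking lottery.

Several cases remain open. We do not treat $\gamma\le1$ for identical items, weakly complementary heterogeneous items, or non-exchangeable initial beliefs when values are not additive. Our counterexamples use specially constructed densities, and their oscillations may be small. They are therefore compatible with the experiments in [1], and it is possible that FP always converges when types are uniform.

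## Appendix A. Proof of Lemma 4

We choose $F$ so that a small box around $H^*$ traps FP and contains no other equilibrium. We then show that almost no orbit converges to $H^*$.

*Step 1: the density at the thresholds.* Conditions (ii) and (iii) survive small changes of $D$, so we may assume that its diagonal entries $f_i$, $i\in J$, are positive. Put $f_j=\zeta/\Gamma(\zeta)>0$ and $\widehat D=\operatorname{diag}(f_1,\dots,f_d)$. The vector $z$ with $z_j=1$ and $z_J=(\zeta I-DM_{JJ})^{-1}DM_{Jj}$ satisfies $\widehat DMz=\zeta z$.

Multiplying $\widehat D$, and with it $D$, by a suitable factor close to $1$, we may also assume that no negative integer is an eigenvalue of $\widehat DM$. This preserves (ii), the inequality $\Gamma(1)<0$, and the existence of an eigenvalue greater than $1$.

*Step 2: a trapping box.* Let $\tau^*=\tau(H^*)$, and fix disjoint closed intervals $I_i\subset(0,1)$ centred at the points $\tau_i^*$. For small $\delta>0$, put $\delta_i=\delta$ for $i\in J$ and $\delta_j=\delta^2$. Define

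$$F(\theta)=H^*_i+\delta_i\tanh\big(f_i(\theta-\tau^*_i)/\delta_i\big)\qquad(\theta\in I_i).$$

For small $\delta$, this extends to a distribution on $[0,1]$ with a continuous positive density.

Let $\Omega=\{H:|H_i-H_i^*|<\delta_i\text{ for all }i\}$. For small $\delta$ we have $\tau_i(\overline\Omega)\subset I_i$. The map $X(H)=(F(\tau_i(H)))_i$ is then analytic on $\Omega$ and sends $\overline\Omega$ into $\Omega$. It fixes $H^*$, where its Jacobian is $\widehat DM$. FP is the iteration

$$H^{t+1}=\Psi_t(H^t),\qquad \Psi_t(H)=\frac{tH+X(H)}{t+1},$$

and it never leaves $\Omega$. Since $H^t$ is the average of the earlier values of $X$, any limit of FP is a fixed point of $X$ in $\overline\Omega$.

*Step 3: the only fixed point is $H^*$.* Let $H^*+z\in\overline\Omega$ be a fixed point, and let

$$\xi=\tau(H^*+z)-\tau^*=Mz+O(|z|^2).$$

The implied constants in this step do not depend on $\delta$. Since $0<\tanh(y)/y\le1$, we have $z_J=D'\xi_J$ for a diagonal $D'$ with $0\le D'\le D$. By (ii) and compactness,

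$$z_J=(I-D'M_{JJ})^{-1}D'M_{Jj}\,z_j+O(|z|^2).$$

As $|z|=O(\delta)$, this implies $|z|=O(|z_j|)=O(\delta^2)$. The arguments of $\tanh$ in the coordinates $J$ are therefore $O(\delta)$, so $D'\to D$ as $\delta\to0$. Consequently $\xi_j=(\Gamma(1)+o(1))z_j$. But $z_j=\delta_j\tanh(f_j\xi_j/\delta_j)$ has the sign of $\xi_j$, while $\Gamma(1)<0$. For small $\delta$ this forces $z_j=0$, and hence $z=0$. We now fix such a $\delta$.

*Step 4: almost no orbit converges to $H^*$.* The matrix $R=\widehat DM-I$ has a positive eigenvalue. Split $\mathbb R^d=E_+\oplus E_-$ into invariant subspaces, where $E_+$ belongs to the eigenvalues of largest real part. There are numbers $\mu,g>0$ and an inner product, making this splitting orthogonal, such that

$$\langle Rz,z\rangle\ge(\mu+g)|z|^2\ \text{ on }E_+,\qquad\langle Rz,z\rangle\le(\mu-g)|z|^2\ \text{ on }E_- .$$

Put $Q(z)=|z_+|^2-|z_-|^2$. Let $\Omega_0\subset\Omega$ be a closed ball around $H^*$ on which the Jacobian of $X$ is within $g/2$ of $\widehat DM$ in operator norm. If two orbits lie in $\Omega_0$ at time $t$, their difference $z^t$ satisfies

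$$Q(z^{t+1})\ge Q(z^t)+\frac{2\mu\,Q(z^t)+g|z^t|^2}{t+1}-O\!\left(\frac{|z^t|^2}{t^2}\right).$$

For all large $t$, the right-hand side is at least $\big(1+\frac{2\mu}{t+1}\big)Q(z^t)$. The product of these factors diverges.

Let $Z_T$ be the closed set of points whose orbit, started at time $T$, stays in $\Omega_0$. For large $T$, two points of $Z_T$ cannot differ by a non-zero vector of $E_+$, since $Q$ would then be unbounded on differences of points of $\Omega_0$. By Fubini's theorem, $Z_T$ is a null set.

By (i) and Step 1, the Jacobian determinant of each $\Psi_t$ is non-zero at $H^*$. It is analytic on the connected set $\Omega$, so it is non-zero almost everywhere. Preimages of null sets under $\Psi_t$ are therefore null.

By Steps 2 and 3, a convergent orbit tends to $H^*$, and so lies in $Z_T$ at time $T$ for all large $T$. The initial points of convergent orbits thus lie in a countable union of null sets. □

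## Appendix B. Proof of Theorem 3

The classes are the $m$ equal bids. By Lemmas 1 and 2, a point is regular if its thresholds satisfy $0<\tau_1<\dots<\tau_{m-1}<1$. The inequalities in (1) are strict, and $N\ge2$.

*The thresholds.* Put $\lambda_i=\log(H_i/H_{i-1})$ for $2\le i\le m$. These are coordinates, and they take arbitrary positive values. After division by $H_i^N$, the weights in Lemma 2 become

$$\ell_{i,c}=\tbinom Nc(1-\pi_c)\,e^{-N\lambda_i}(e^{\lambda_i}-1)^c\quad(i\ge2),\qquad r_{i,c}=\tbinom Nc\pi_c\,(e^{\lambda_{i+1}}-1)^c .$$

For $i=1$, the weights $\ell_{1,c}$ become constants. So $\tau_i$ depends only on $\lambda_i$ and $\lambda_{i+1}$, and it extends analytically to $\lambda_{i+1}=0$. Write

$$p_i=\partial\tau_i/\partial\lambda_i\quad(\text{with }p_1=0),\qquad q_i=\partial\tau_i/\partial\lambda_{i+1}.$$

We first show that $q_i>0$. The numbers $e_c=b_{i+1}-\tau_iB_c$ are non-decreasing in $c$, and

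$$\sum_c\ell_{i,c}(\tau_iA_c-b_i)=\sum_cr_{i,c}\,e_c .$$

Suppose that $\lambda_{i+1}>0$. If the right-hand side were non-positive, then $e_1\le0$, and (1) would make the left-hand side positive. So the right-hand side is positive, and Chebyshev's sum inequality gives $\sum_cc\,r_{i,c}e_c>0$. At $\theta=\tau_i$, the normalised gain (2) therefore has a negative derivative in $\lambda_{i+1}$. As the gain increases in $\theta$, we get $q_i>0$. If $\lambda_{i+1}=0$, the same derivative is a negative multiple of $e_1$, and $e_1>0$ because $\tau_iB_1\le b_i$.

Next, let $i\ge2$ and $\lambda_{i+1}=0$. Then $\tau_i=b_i/\bar A$, where $\bar A$ is the average of the $A_c$ with weights $\ell_{i,c}$. The derivative of $\bar A$ with respect to $\log(e^{\lambda_i}-1)$ is the covariance of $c$ and $A_c$ under these weights. This is negative, since $N\ge2$ and $A_c$ is strictly decreasing. Hence $p_i>0$ at $\lambda_{i+1}=0$. Moreover, this value of $\tau_i$ tends to $b_i/A_1$ as $\lambda_i\to0$.

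*The choice of $H^*$.* Let $j=m-2$. Choose $\lambda_2,\dots,\lambda_j$ in this order, each sufficiently small given the previous ones. Then put $\lambda_{j+1}=\eta^2$ and $\lambda_{j+2}=\eta$, with $\eta$ small. By the above, we can arrange that:

- $\tau_1$ is positive and as close to $0$ as we wish;
- for $2\le i\le j$, $\tau_i$ is as close to $b_i/A_1$ as we wish, and $p_i>0$;
- $p_j$ and $q_j$ have positive limits as $\eta\to0$.

The last threshold is

$$\tau_{j+1}=\frac{b_{m-1}\lambda_{j+1}+b_m\lambda_{j+2}+R_1}{A_1\lambda_{j+1}+B_1\lambda_{j+2}+R_2},$$

where $R_1$ and $R_2$ are analytic and vanish to second order at the origin. As $\eta\to0$, therefore,

$$\tau_{j+1}\to\frac{b_m}{B_1}<1,\qquad \eta\,p_{j+1}\to\frac{b_{m-1}-b_mA_1/B_1}{B_1}<0,\qquad \eta\,q_{j+1}\to0 .$$

We can thus fix $\eta$ so that $H^*$ is regular, $p_{j+1}<0$, and

$$0<q':=\frac{q_jq_{j+1}}{q_{j+1}-p_{j+1}}<p_j .$$

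*The conditions of Lemma 4.* These conditions are unaffected when the columns of $M$ are multiplied by positive numbers and $D$ is rescaled accordingly. We may therefore differentiate with respect to $\log H_i$, which gives the tridiagonal matrix

$$M_{i,i-1}=-p_i,\qquad M_{ii}=p_i-q_i,\qquad M_{i,i+1}=q_i .$$

Condition (i) holds because the Jacobian in the coordinates $\lambda$ is triangular, with diagonal entries $q_i>0$.

Let $D$ have entries $D_-$ at index $j-1$ and $D_+$ at index $j+1$, and zeros elsewhere. Then

$$\det(I-D'M_{JJ})=\big(1+D'_-(q_{j-1}-p_{j-1})\big)\big(1+D'_+(q_{j+1}-p_{j+1})\big).$$

This is positive provided that $D_-p_{j-1}\le1$, which gives (ii). As $D_+\to\infty$,

$$\Gamma(\zeta)\to p_j\left(1-\frac{D_-q_{j-1}}{\zeta+D_-(q_{j-1}-p_{j-1})}\right)-q' .$$

If $p_{j-1}>0$, take $D_-=1/p_{j-1}$. If $p_{j-1}=0$, take $D_-$ large. In both cases the limit is negative at $\zeta=1$. It tends to $p_j-q'>0$ as $\zeta\to\infty$. Fixing a large $\zeta$, and then a large $D_+$, gives (iii). □

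## Appendix C. Proof of Theorem 4

Put $\sigma=2-\gamma\in(0,1)$. We begin with bid levels $0$, $1$ and $b>1$, and rescale them later. Write $il$ for the class consisting of $(b_i,b_l)$ and $(b_l,b_i)$. Against exchangeable beliefs, the two members of a class have the same utility line.

We use the classes $11,12,22,23$, with masses

$$1-\eta(x+y+z),\quad\eta x,\quad\eta y,\quad\eta z .$$

Here $\eta$ is small, and $H^*$ corresponds to $(x,y,z)=(1,1,1)$.

*The thresholds.* Let $P_1$ and $P_2$ be the increases in expected payment when one bid is raised from level 1 to level 2, and from level 2 to level 3. Let $Q_1,\dots,Q_4$ be the increases in slope along the steps $11\to12\to22\to23\to33$. Let $Q'$ be the increase in slope along $12\to13$.

Given the opponents' bids, raising one bid adds to the slope the increase in the probability of winning that item, multiplied by $1-\sigma p$. Here $p$ is the probability of winning the other item. To first order in $\eta$, at most one opponent is outside class $11$. Enumerating her bids gives, with $\nu=N\eta/4$ and up to $O(\eta^2)$,

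$$\begin{aligned}
P_1&=\nu\,[x+2y+z],\\
P_2&=\nu\,[x+2y+(1+b)z],\\
Q_1&=(1-\tfrac1n)(1-\tfrac\sigma n)\,\big(1-4\nu(x+y+z)\big)+\nu\,[(3-\tfrac{2+\sigma}{n})x+2y+z],\\
Q_2&=(1-\tfrac1n)(1-\sigma)\,\big(1-4\nu(x+y+z)\big)+\nu\,[(3-2\sigma-\tfrac{2-\sigma}{n})x+(2-\sigma)y+z],\\
Q_3&=\nu\,[(1-\sigma)x+(2-\sigma)y+(2-\tfrac\sigma2)z],\\
Q_4&=\nu\,[(1-\sigma)x+(2-2\sigma)y+(2-\tfrac{3\sigma}2)z],\\
Q'&=\nu\,[(1-\tfrac\sigma n)x+2y+2z].
\end{aligned}$$

The exact quantities are polynomials in $(\eta x,\eta y,\eta z)$, so these expansions may be differentiated.

The four steps have thresholds

$$\tau_1=P_1/Q_1,\qquad\tau_2=P_1/Q_2,\qquad\tau_3=P_2/Q_3,\qquad\tau'=P_2/Q_4 .$$

The first two are $O(\eta)$, and the last two have positive limits. Also, $Q_1>Q_2$ and $Q_3>Q_4$. So $0<\tau_1<\tau_2<\tau_3<\tau'$ for small $\eta$.

Class $13$ is never a best response. It is worse than $12$ for $\theta<P_2/Q'$, and this bound has a positive limit. It is worse than $23$ for $\theta$ above a bound of order $\eta$, because that step costs $P_1$ and raises the slope by $(1-\frac1n)(1-\sigma)+O(\eta)$.

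Once $b$ and $\eta$ have been chosen, we multiply all bid levels by a constant so that $\tau_3<1<\tau'$ at $H^*$. Then no type chooses $33$, and $H^*$ is regular. The rescaling multiplies $M$ by a positive constant, so we may ignore it when checking the conditions of Lemma 4.

*Conditions (ii) and (iii).* We have $\eta\,\partial/\partial H_1=-\partial_x$ and $\eta\,\partial/\partial H_3=\partial_y-\partial_z$. Also,

$$\tau_1=c_0\eta(x+2y+z)+O(\eta^2),\qquad \tau_3=T+O(\eta),$$

where $c_0>0$ and

$$T=\frac{x+2y+(1+b)z}{(1-\sigma)x+(2-\sigma)y+(2-\sigma/2)z}.$$

At $(1,1,1)$, the denominator is $5\gamma/2$ and $T=2(4+b)/(5\gamma)$. As $\eta\to0$, it follows that $M_{11}\to-c_0$, $M_{13}\to c_0$, and

$$\tfrac{5\gamma}2\,\eta M_{31}\to(1-\sigma)T-1,\qquad \tfrac{5\gamma}2\,\eta M_{33}\to\tfrac\sigma2T-(b-1).$$

The last limit is positive when $b$ is close to $1$. The sum of the last two limits is $-\frac45(b-1)<0$. For such $b$ and small $\eta$, therefore,

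$$M_{11}<0,\qquad M_{33}>0,\qquad M_{33}-M_{31}M_{13}/M_{11}<0 .$$

Take $j=3$ and $D=\operatorname{diag}(D_1,0)$. Condition (ii) holds because $1-D_1'M_{11}>0$. Moreover,

$$\Gamma(\zeta)=M_{33}+\frac{D_1M_{31}M_{13}}{\zeta-D_1M_{11}} .$$

A large $D_1$ makes $\Gamma(1)<0$, and a large $\zeta$ then makes $\Gamma(\zeta)>0$. This gives (iii).

*Condition (i).* It suffices to show that $\tau_1$, $\log(\tau_1/\tau_2)=\log(Q_2/Q_1)$ and $\tau_3$ have independent gradients in $(x,y,z)$ at $(1,1,1)$. After positive rescaling, these gradients tend to $a=(1,2,1)$, a vector $e$ that does not depend on $b$, and $\nabla T$.

The expansions of $Q_1$ and $Q_2$ show that $e\cdot(0,-1,2)>0$, whereas $a\cdot(0,-1,2)=0$. So $a\times e\ne0$. This vector is orthogonal to $a$, so it is not a multiple of $(1,1,1)$.

The gradient $\nabla T$ is a positive multiple of

$$(1,2,1+b)-T\,(1-\sigma,\;2-\sigma,\;2-\sigma/2).$$

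This vector is affine in $b$ and orthogonal to $(1,1,1)$. As $b$ ranges over $\mathbb R$ it spans that whole plane, because $(1,2)$ and $(1-\sigma,2-\sigma)$ are independent. Hence $(a\times e)\cdot\nabla T$ vanishes for at most one $b$.

We choose $b>1$ close to $1$ and different from this value, and then choose $\eta$ small. All conditions of Lemma 4 hold, and the theorem follows. □
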